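# Privacy Amplification by Iteration Is Universal (But Only If the Noise Grows)

Claude

*Autonomous unpublished manuscript*

## Abstract

For noisy gradient descent on strongly convex smooth losses, the privacy loss of the last iterate stops growing with the number of steps. It has been unclear whether hiding the iterates lets us learn anything beyond the reach of algorithms that publish their noisy sums and pay by composition. We show that the noise schedule decides the answer.

If the temperature rises once, at the last step, noisy gradient descent with condition number 2 simulates every private learner with a finite range, with polynomial overhead in the sample size. Its privacy follows from the standard amplification bound. In particular, it learns $d$-bit parities under $\rho$-zCDP from $O(d/\rho)$ records. Adaptive Gaussian sum queries on polynomially many records need budget $\Omega(d)$, the order at which they can publish the whole dataset.

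If the temperature never rises and $\rho\le1$, the last iterate on $n$ records can be reproduced in public with budget $O(\rho\log n)$, and parities need $2^{\Omega(d)}$ records. The logarithmic factor cannot be removed in general.

## 1 Introduction

Most differentially private training algorithms touch their data only through sums perturbed by Gaussian noise [1]. Their privacy loss is added up by composition, so the guarantee survives even if every noisy sum is published.

A second line of work keeps the iterates secret and releases only the last one. For smooth convex losses, later noise then hides earlier gradients, an effect called privacy amplification by iteration [17]. Under strong convexity, or on a bounded domain, the resulting bound stops growing with the number of steps [13, 27, 4, 8]. It therefore beats composition by an unbounded factor.

These results compare two analyses of one algorithm. They do not show that the algorithm achieves anything that a *different* algorithm, accounted by composition, could not. Worst-case excess risk does not decide the matter, because composition is already nearly optimal for Euclidean convex problems [7]. The known benefit there is in running time [16]. We ask what can be learned under amplification by iteration, and how much more privacy budget it takes to do the same in public.

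***Contributions.*** We answer these questions for full-batch noisy gradient descent on strongly convex smooth losses.

**(i)** With one increase of the temperature, the method simulates every private learner with a finite range, up to a polynomial in the sample size (Theorem 3.2).

**(ii)** With non-increasing temperature, hiding the state saves at most a logarithmic factor in the budget (Theorem 4.1). A matching lower bound holds in the high-privacy regime (Theorem 4.3).

**(iii)** Parities separate the two cases exponentially (Theorem 5.1).

The table summarizes the results for privacy level $\rho\le 1$ and record domain $\mathcal X$. The theorems give the exact parameter ranges.

| Temperature | Worst-case budget to reproduce the last iterate in public | Records for $d$-bit parities |
|---|---|---|
| Non-increasing | $O(\rho\log(2+n^2\rho))$, tight for $C/n^2\le\rho\le1/\log^2n$ | $2^{\Omega(d)}$ |
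| Arbitrary | $\Theta(\log\lvert\mathcal X\rvert)$ | $\Theta(d/\rho)$ at bounded condition number |

To our knowledge, these are the first separations between amplification by iteration on convex losses and all adaptive compositions of Gaussian sums.

## 2 Overview of the question and our approach

Datasets consist of $n\ge3$ records from a finite set $\mathcal X$, and neighboring datasets differ in one record. We assume that every objective $L_D=\sum_i\ell(\cdot\,;x_i)$ is $1$-strongly convex and $\kappa$-smooth on $\mathbb R^p$, and that $\|\nabla\ell(\theta;x)-\nabla\ell(\theta;x')\|\le1$. Both unit constants can be arranged by rescaling.

> **Algorithm 1: Noisy gradient descent**
>
> **Input:** dataset $D$, fixed start $\theta_0$, step sizes $0<\eta_t\le1/\kappa$, temperatures $\sigma_t^2>0$.
>
> **For** $t=1,\dots,T$: $\quad\theta_t=\theta_{t-1}-\eta_t\nabla L_D(\theta_{t-1})+\sqrt{2\eta_t}\,\sigma_tZ_t$, with independent $Z_t\sim\mathcal N(0,I)$.
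>
> **Output:** $\theta_T$.

A *run* is a choice of loss and parameters. If the noise is $\eta_t\varsigma Z_t$ for a fixed noise multiplier $\varsigma$, the temperature $\eta_t\varsigma^2/2$ is proportional to the step size.

We call a run *$\rho$-certified* if there are $b_1,\dots,b_T\ge0$ such that

$$z_0=0,\qquad z_t:=(1-\eta_t)z_{t-1}+\eta_t(1-b_t)\ge0,\qquad z_T=0,\qquad\sum_t\frac{\eta_tb_t^2}{4\sigma_t^2}\le\rho.\tag{1}$$

This is the amplification by iteration bound. It implies that $\theta_T$ is $\rho$-zCDP (Fact A.1). The choice $b_t=1$ gives composition.

For constant $\eta$ and $\sigma$, take $b_t$ proportional to $(1-\eta)^{T-t}$ and normalized so that $z_T=0$. Then $1-b_t$ decreases, so every $z_t$ is nonnegative, and (1) holds with

$$\rho=\frac{2-\eta}{4\sigma^2}\cdot\frac{1-(1-\eta)^T}{1+(1-\eta)^T}\le\frac1{2\sigma^2}.\tag{2}$$

Quadratic losses attain (2) [8]. Hence (1) also covers the constant-schedule bounds of [13, 27] for full batches.

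We compare runs with the following class of public algorithms.

**Definition 2.1.** A *Gaussian protocol* publishes, in finitely many rounds,

$$y_t=\sum_{i=1}^n\phi_{t,i}(x_i;y_{<t})+Z_t,\qquad Z_t\sim\mathcal N(0,I),$$

and then post-processes the transcript $y$. The maps $\phi_{t,i}$ are measurable, have arbitrary finite output dimension, and may use public coins. Let $\Phi_i(x;y)$ be the concatenation of $\phi_{t,i}(x;y_{<t})$ over $t$. The protocol has *budget* $B$ if

$$\tfrac12\|\Phi_i(x;y)-\Phi_i(x';y)\|^2\le B\quad\text{for all }i,x,x',y.$$

The *exposure cost* of a run is the infimum budget of a protocol whose output is within total variation (TV) distance $0.1$ of $\theta_T$ on every dataset.

A protocol may reuse records, ignore the loss, and compute without limit. Two bounds are immediate.

**Proposition 2.2 (Baseline).** *Every run has exposure cost at most $\min\{\sum_t\eta_t/(4\sigma_t^2),\ 8\log(20|\mathcal X|)\}$.*

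*Proof.* For the first bound, publish every iterate. For the second, use one round with $\phi(x)=\sqrt B\,e_x$. Rounding recovers the histogram except with probability $2|\mathcal X|e^{-B/8}$, and we then execute the run on it. ∎

The first bound diverges with $T$, and the second gives away the dataset. We locate the true cost with three ideas.

***Convex losses that decode the dataset.*** A linear loss stores a sketch of the dataset in the minimizer. We show that a well-conditioned regularizer can append to it any sufficiently Lipschitz function of the sketch. One final large noise step then masks individual records while leaving the answer readable.

***Burn-in on dummy data.*** When the temperature never rises, (1) bounds the composition cost of each unit of time. All but logarithmically many units can be spent on a dummy dataset.

***Splitting the noise.*** For lower bounds, we change one input at a time. One part of the noise absorbs the change. The other part tests whether the queries have become correlated with that change.

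## 3 Universality under one increase of the temperature

### 3.1 Decoding separated classes of datasets

View datasets as multisets, and let $\operatorname{dist}(D,D')$ be the least number of replacements that turns $D$ into $D'$.

**Lemma 3.1.** *Let $\rho,\beta\in(0,1]$, let $\mathcal O$ be finite, and suppose $\Delta:=1296\rho^{-1}\log(2|\mathcal O|/\beta)\le n$. Let $(\mathcal G_o)_{o\in\mathcal O}$ be classes of datasets, with datasets in different classes at distance at least $\Delta$. Then there are a $\rho$-certified run with $\kappa=2$ and a decoder that maps $\theta_T$ to $o$ with probability at least $1-\beta$ whenever $D\in\mathcal G_o$.*

*The run has $p=O(n\log|\mathcal X|+\log|\mathcal O|)$ and $T=O(p\beta^{-2}\log(4n/\beta))$. Its noise multiplier is fixed, and its step size changes only at the last step.*

*Proof Sketch.* We embed datasets so that different classes are $\sqrt\Delta/2$ apart. Smooth convex interpolation lets us attach to each class a codeword of length $\Omega(\sqrt\Delta)$. The last step adds noise of standard deviation $O(1/\sqrt\rho)$, which the code tolerates. The full proof is in Appendix B.1.

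### 3.2 Simulating an arbitrary private learner

**Theorem 3.2 (Universality).** *Let $\rho,\beta\in(0,1]$. Let $\mathcal B:\mathcal X^m\to\mathcal O$ be $(1,\delta)$-DP, with $\mathcal O$ finite and $\delta\le\beta^2/(2048m)$. For some*

$$n=O\!\left(\frac{m^2}{\rho\beta^2}\log\frac{4|\mathcal O|}{\beta}\right),$$

*there is a $\rho$-certified run as in Lemma 3.1, with its loss drawn by public coins, that has the following property. For every distribution $P$, its decoded output on $P^n$ is within TV distance $\beta$ of the output of $\mathcal B$ on $P^m$.*

*Proof Sketch.* Subsampling and correlated sampling make $\mathcal B$ return the same answer on most samples from $P$. This reduction is known [19, 10], and we give a short derivation. Datasets whose subsamples mostly agree on an answer form separated classes, so Lemma 3.1 applies. See Appendix B.2.

***Comparison with earlier emulation results.*** Gradient methods on non-convex models can emulate arbitrary learners [3, 2], but those constructions are not private. Encoding a training set in the iterate of a convex problem is a device from generalization lower bounds [25, 23]. Here the decoded answer must also exceed the privacy noise while the condition number stays bounded. Our last step acts as output perturbation [11], so the proof shows that this classical method is universal too.

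There is no conflict with statistical query algorithms for convex optimization [15]. The answer sits in a displacement of order at most $\sqrt n$, which an approximate minimizer of the population loss may discard as sampling error.

## 4 Exposure cost under non-increasing temperature

### 4.1 A logarithmic upper bound

**Theorem 4.1.** *Consider a $\rho$-certified run with $\sigma_1\ge\dots\ge\sigma_T$, and let $\beta\in(0,1)$. There is a Gaussian protocol with budget*

$$\rho\left(12+8\log\left(1+n\sqrt{8\rho}/\beta\right)\right)$$

*whose output is within TV distance $\beta$ of $\theta_T$ on every dataset.*

*Proof Sketch.* In (1), a shift can be absorbed only by noise that does not precede it. Summation by parts then shows that the last half unit of time costs at most $4\rho$ under composition. Earlier time is no more expensive per unit. We run on dummy data, switch to the real data near the end, and let contraction remove the difference. See Appendix C.1.

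***Comparison with mixing arguments.*** Ganesh et al. [18] combine finite-time composition with convergence of the Langevin diffusion. Theorem 4.1 handles arbitrary step sizes and non-increasing temperatures. The dummy burn-in makes its bound independent of the dimension, the condition number and the starting point.

### 4.2 Indistinguishability for adaptive Gaussian protocols

Fix a protocol without coins. Write its concatenated noise as $Z=U+V$, with independent $U\sim\mathcal N(0,I/5)$ and $V\sim\mathcal N(0,4I/5)$. For distributions $P,Q$ on a finite input set, define

$$\mathcal E(u,f)=e^{5\langle u,f\rangle-\frac52\|f\|^2},\qquad h_i(y,u)=\sum_x\big(P(x)-Q(x)\big)\,\mathcal E\big(u,\Phi_i(x;y)\big).$$

**Lemma 4.2.** *Let $M_i^2=\mathbb E\,h_i(y,U)^2$, where the protocol is executed on inputs from $Q^n$. The transcripts under $P^n$ and $Q^n$ are within TV distance $2\sum_iM_i^{2/3}$.*

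*Proof Sketch.* Changing input $i$ reweights the law of $(y,V)$ by $h_i(y,U)$. From $V$ we generate a copy of $U$ and check that $h_i$ is small on it. Reverse hypercontractivity shows that $h_i(y,U)$ contributes little when the check passes, whatever the other inputs are. See Appendix C.2.

***Comparison with earlier lower bounds.*** The hybrid argument of Cheu and Ullman [12] uses a single pass, so the state that meets a changed record has seen only null data. This fails when records are reused. Asi et al. [5] prove lower bounds for selection from Gaussian aggregates, and note that budget $B$ can be implemented locally with budget $nB$. That reduction does not suffice for parities, since a local budget of order $d$ reveals an entire record.

Ye and Shokri [27] and Altschuler and Talwar [4] split a Gaussian draw into one part that pays for a record and one that contracts a divergence. We use the second part as a test.

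### 4.3 The logarithm is necessary

**Theorem 4.3.** *There are constants $c,C>0$ such that, whenever $C/n^2\le\rho\le1/\log^2n$, some $\rho$-certified run has exposure cost at least $c\rho\log(n^2\rho)$. This run has $\kappa=2$, a constant step size and a constant temperature.*

*Proof Sketch.* We use linear losses with the separable regularizer $u^2-\log\cosh u$. The stationary mean of a coordinate contains a hyperbolic tangent of a count. Its complex poles give it correlation $e^{-O(k)}$ with the parity of $k$ bits. By Lemma 4.2, Gaussian sums need $\Omega(k)$ times the budget to detect that parity from $e^{O(k)}$ coordinates. See Appendix C.3.

## 5 Example: learning parities

Let $Q$ be uniform on $\mathcal X=\{\pm1\}^{d+1}$, where the last coordinate is the label. For $s\subseteq[d]$, put

$$\chi_s(x)=x(d+1)\prod_{j\in s}x(j),\qquad P_s=(1+\chi_s)Q.$$

An algorithm *learns parities* if, for every $s$, it recovers $s$ from $P_s^n$ with probability at least $0.9$. A run may be followed by any decoder.

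**Theorem 5.1.** *Let $d$ be sufficiently large and $2^{-d/5}\le\rho\le1$.*

*(a) Some $\rho$-certified run with $\kappa=2$ learns parities with $n=O(d/\rho)$.*

*(b) Every $\rho$-certified run that learns parities has $n=\Omega(d/(\kappa^2\rho))$.*

*(c) Every Gaussian protocol that recovers each $s$ with probability at least $0.8$ has budget $B\ge(d\log2-3\log(4n))/10$.*

*(d) Every $\rho$-certified run with non-increasing temperature that learns parities has $n=2^{\Omega(d)}$.*

The proof is in Appendix D. By (c), the run in (a) has exposure cost $\Theta(d)=\Theta(\log|\mathcal X|)$. Up to a constant factor, the cheapest way to reproduce it in public is to publish the dataset. The exponential mechanism needs only $O(d/\sqrt\rho)$ records [21], so (b) shows that some polynomial overhead is unavoidable at bounded condition number.

## 6 Conclusions and Discussion

The value of hidden state in strongly convex training depends on when the noise is added. Under non-increasing temperature, it saves at most a logarithmic factor over composition. With one final increase, it gives the learning power of central differential privacy, up to polynomial overhead for learners with a finite range.

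***Limitations and future work.*** The loss in Theorem 3.2 is an emulation, and we do not claim that its gradients are efficiently computable. Our lower bounds allow unlimited computation too. We prove Theorem 4.1 tight only for $\rho\le1/\log^2n$, and do not know whether a constant factor suffices at constant $\rho$. We also do not treat mini-batch runs or amplification by subsampling. Cyclic mini-batches [27] are of particular interest, because their analysis spreads each shift over an entire epoch.

***Other related work.*** Menart and Nikolov [24] study optimizers that see only private messages about gradients. They bound the number of gradient evaluations, whereas we bound records and budget for any number of rounds.

# Appendix

## A Preliminaries

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'$ and events $S$. It is $\rho$-zCDP if the Rényi divergences satisfy $R_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\alpha\rho$ for all neighbors and all $\alpha>1$. We write $R_1=\mathrm{KL}$, and logarithms are natural.

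**Fact A.1 (Shifts [17, 4, 8]).** Consider two chains that apply $c_t$-Lipschitz maps $G_t$ and $G_t'$, each followed by fresh $\mathcal N(0,v_tI)$ noise. Suppose $\sup\|G_t-G_t'\|\le s_t$, and the starting points can be coupled within distance $z_0$. If $a_t\ge0$, $z_t:=c_tz_{t-1}+s_t-a_t\ge0$ and $z_T=0$, then the final laws satisfy $R_\alpha\le\alpha\sum_ta_t^2/(2v_t)$ for all $\alpha\ge1$.

Our gradient steps are $(1-\eta_t)$-Lipschitz. Condition (1) is the case $s_t=\eta_t$, $a_t=\eta_tb_t$.

**Fact A.2 (Interpolation [26]).** Suppose finitely many triples $(\theta_i,g_i,f_i)$ satisfy

$$f_i-f_j-\langle g_j,\theta_i-\theta_j\rangle\ge\tfrac12\|g_i-g_j\|^2\quad\text{for all }i,j.$$

Then some convex $1$-smooth function $f$ has $f(\theta_i)=f_i$ and $\nabla f(\theta_i)=g_i$ for all $i$.

**Fact A.3 (Subsampling [6] and correlated sampling [20]).** Applying a $(1,\delta)$-DP algorithm to $m$ of $M$ records, drawn without replacement, is $(\log(1+(e-1)m/M),\ \delta m/M)$-DP. On every finite set there is a random map $\mathrm{cs}$ from distributions to elements such that $\mathrm{cs}(q)\sim q$ and $\Pr[\mathrm{cs}(q)\ne\mathrm{cs}(q')]\le2\,\mathrm{TV}(q,q')$.

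**Fact A.4 (Reverse hypercontractivity [9]).** Let $\mathsf T_\varrho F(\xi)=\mathbb E\,F(\varrho\xi+\sqrt{1-\varrho^2}\,G)$, with $G$ standard Gaussian. If $F\ge0$, $r'<r<1$ and $\varrho^2\le(1-r)/(1-r')$, then $\|\mathsf T_\varrho F\|_{r'}\ge\|F\|_r$ under the standard Gaussian measure.

**Fact A.5 (Discretization [14]).** For strongly convex smooth $L$ and a fixed start, the iteration $u\leftarrow u-\eta\nabla L(u)+\sqrt{2\eta}\,Z$ converges in the $W_2$ distance to the law proportional to $e^{-L}$ as $\eta\to0$ and $\eta T\to\infty$.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

***Features.*** Let $N_D$ be the histogram of $D$. Its entries are integers, so

$$\|N_D-N_{D'}\|^2\ge\|N_D-N_{D'}\|_1=2\operatorname{dist}(D,D').$$

There are at most $|\mathcal X|^n$ histograms. The Johnson–Lindenstrauss lemma gives a linear map $A$ into dimension $O(n\log|\mathcal X|)$ that multiplies every distance between them by a factor in $[1/2,1]$.

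Fix $x_0\in\mathcal X$, and set $\phi(x)=A(e_x-e_{x_0})/\sqrt2$ and $v_D=\sum_i\phi(x_i)$. Since $e_x-e_{x'}$ is a difference of histograms,

$$\|\phi(x)-\phi(x')\|\le1,\qquad\|v_D\|\le n,\qquad\|v_D-v_{D'}\|\ge\tfrac12\sqrt{\operatorname{dist}(D,D')}.$$

Choose unit vectors $(c_o)_{o\in\mathcal O}$ at pairwise distance at least $1$, in dimension $O(\log(2|\mathcal O|))$. Put $R=\sqrt\Delta/12$, and $F_D=Rc_o$ for $D\in\mathcal G_o$. Any two datasets in $\bigcup_o\mathcal G_o$ then satisfy

$$\|F_D-F_{D'}\|\le\tfrac13\|v_D-v_{D'}\|.\tag{3}$$

***The loss.*** Write $\theta=(u,w)$, and define the symmetric map $H(u,w)=(u/2,-w)$. For $D\in\bigcup_o\mathcal G_o$, set

$$\theta_D=\tfrac23(v_D,F_D),\qquad g_D=H\theta_D,\qquad f_D=\tfrac12\langle\theta_D,H\theta_D\rangle.$$

With $a=\|v_D-v_{D'}\|^2$ and $a'=\|F_D-F_{D'}\|^2$, we have

$$f_D-f_{D'}-\langle g_{D'},\theta_D-\theta_{D'}\rangle=\frac{a-2a'}9,\qquad\tfrac12\|g_D-g_{D'}\|^2=\frac{a+4a'}{18}.$$

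By (3), $a\ge8a'$, so the first quantity is at least the second. Let $f$ be the function given by Fact A.2, and define

$$\ell(\theta;x)=\frac1n\Big(\tfrac12\|\theta\|^2+f(\theta)\Big)-\langle\phi(x),u\rangle.$$

The sensitivity condition holds, and $L_D$ is $1$-strongly convex and $2$-smooth for every dataset. For $D\in\bigcup_o\mathcal G_o$,

$$\nabla L_D(\theta_D)=\theta_D+H\theta_D-(v_D,0)=0,$$

so $\theta_D$ is the minimizer. Also $\|\theta_D\|\le2n$.

***Privacy.*** Start at $0$ and use noise $\eta_t\varsigma Z_t$ with $\varsigma^2=2/\rho$. Take $T-1=\lceil\eta^{-1}\log(4n/\beta)\rceil$ steps of size $\eta=\beta^2/(2p)$, followed by one step of size $1/2$.

In (1), choose $b_t=0$ for $t<T$. Then $z_{T-1}\le1$, and $b_T=1+z_{T-1}\le2$ gives $z_T=0$. The sum in (1) is $b_T^2/(2\varsigma^2)\le\rho$.

***Accuracy.*** Let $D\in\mathcal G_o$. Each of the first $T-1$ steps multiplies $\mathbb E\|\theta_t-\theta_D\|^2$ by at most $(1-\eta)^2$ and adds $\eta^2\varsigma^2p$. Hence

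$$\mathbb E\|\theta_{T-1}-\theta_D\|^2\le4n^2e^{-2\eta(T-1)}+\eta\varsigma^2p\le\beta^2\varsigma^2.$$

The last gradient step at least halves the distance, and is followed by $\mathcal N(0,\varsigma^2I/4)$ noise. Two Gaussians with covariance $s^2I$ and means at distance $r$ are within TV distance $r/(2s)$. Thus $\theta_T$ is within $\beta/2$ of $\mathcal N(\theta_D,I/(2\rho))$.

Decode the $w$ block to the nearest point $\frac23Rc_o$. Under this Gaussian law, an error requires noise at least $R/3$ in one of fewer than $|\mathcal O|$ fixed directions. This has probability at most

$$|\mathcal O|e^{-\rho R^2/9}=|\mathcal O|e^{-\rho\Delta/1296}=\beta/2.\qquad∎$$

### B.2 Proof of Theorem 3.2

Put $M=\lceil1024m^2/\beta^2\rceil$. For a multiset $S$ of $M$ records, let $q_S$ be the output law of $\mathcal B$ on a random ordered $m$-tuple drawn from $S$ without replacement. For $S\sim P^M$, the mean $\bar q=\mathbb E\,q_S$ is the law we must simulate.

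***Concentration of $q_S$.*** Let $q,q'$ correspond to neighboring multisets. By Fact A.3, they satisfy the DP inequalities with factor $K=1+2m/M$ and additive term $\delta m/M$.

At an outcome where $q\ge q'$, set $\tilde q=\min(q,Kq')$. Since $\sqrt K-1\le m/M$,

$$(\sqrt q-\sqrt{q'})^2\le2(\sqrt q-\sqrt{\tilde q})^2+2(\sqrt{\tilde q}-\sqrt{q'})^2\le2(q-Kq')_++2(m/M)^2q'.$$

Treating the other outcomes symmetrically and summing gives

$$\|\sqrt q-\sqrt{q'}\|^2\le4\delta m/M+2m^2/M^2.$$

Apply the Efron–Stein inequality to each coordinate of $\sqrt{q_S}$. For independent $S,S'\sim P^M$,

$$\mathbb E\|\sqrt{q_S}-\sqrt{q_{S'}}\|^2\le4\delta m+2m^2/M\le\beta^2/256.$$

TV distance is convex and at most $\|\sqrt q-\sqrt{q'}\|$. Therefore $\mathbb E\,\mathrm{TV}(q_S,\bar q)\le\beta/16$.

***The classes.*** Draw the map $\mathrm{cs}$ of Fact A.3 with public coins. For a dataset $D$ of size $n$, let $\operatorname{vote}_D(o)$ be the fraction of its $M$-subsets $S$ with $\mathrm{cs}(q_S)=o$. Define

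$$\mathcal G_o=\{D:\operatorname{vote}_D(o)\ge3/4\}.$$

One replacement changes a vote by at most $M/n$, so different classes are at distance at least $n/(2M)$. For $n=\lceil2592M\rho^{-1}\log(4|\mathcal O|/\beta)\rceil$, Lemma 3.1 applies with error $\beta/2$. The construction does not depend on $P$.

Let $o^*=\mathrm{cs}(\bar q)$, which has law $\bar q$. For $D\sim P^n$, Fact A.3 gives $\mathbb E[1-\operatorname{vote}_D(o^*)]\le\beta/8$. By Markov's inequality, $D\in\mathcal G_{o^*}$ except with probability $\beta/2$. The decoder therefore returns $o^*$ with probability at least $1-\beta$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

The weights $w_t=1/(4\sigma_t^2)$ are non-decreasing. Publishing step $t$ is one round of a Gaussian protocol, with

$$\phi_{t,i}(x)=-\sqrt{\eta_t/(2\sigma_t^2)}\;\nabla\ell(\theta_{t-1};x).$$

This round costs at most $\eta_tw_t$.

***The last window.*** Let $s_1$ be the largest $s$ with $\sum_{t\ge s}\eta_t\ge1/2$, or $1$ if there is none. Put $B_1=\sum_{t\ge s_1}\eta_tw_t$ and $\gamma_t=\prod_{j>t}(1-\eta_j)$. For $t\ge s_1$, we have $1\ge\gamma_t\ge1-\sum_{j>t}\eta_j\ge1/2$.

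Unrolling (1) from any $s\ge s_1$ gives

$$0=\gamma_{s-1}z_{s-1}+\sum_{t\ge s}\gamma_t\eta_t(1-b_t).$$

As $z_{s-1}\ge0$, it follows that $\sum_{t\ge s}\eta_tb_t\ge\frac12\sum_{t\ge s}\eta_t$.

Multiply this inequality by $w_{s_1}$ for $s=s_1$, and by $w_s-w_{s-1}\ge0$ for $s>s_1$. Summing gives $\sum_{t\ge s_1}\eta_tw_tb_t\ge B_1/2$. By Cauchy–Schwarz and (1), the left side is at most $\sqrt{B_1\rho}$. Hence $B_1\le4\rho$.

If $s_1=1$, publish the entire run. Otherwise the window has total step size at least $1/2$, so $w_t\le w_{s_1}\le2B_1\le8\rho$ for all $t<s_1$.

***The protocol.*** Put $\Lambda=\log(1+n\sqrt{8\rho}/\beta)$. Let $s_0$ be the largest $s$ with $\sum_{s\le t<s_1}\eta_t\ge\Lambda$, or $1$ if there is none. In either case, $\sum_{s_0\le t<s_1}\eta_t\le\Lambda+1$.

Execute the steps before $s_0$ on a fixed dummy dataset, using public coins. Execute the remaining steps on $D$ and publish them. The budget is at most $4\rho+8\rho(\Lambda+1)$.

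***The error.*** If $s_0=1$, the simulation is exact. Otherwise, couple it to the real run by using the same noise until time $s_1-1$.

Before $s_0$, the two gradient fields differ by at most $n$. The distance between the iterates thus satisfies $d_t\le(1-\eta_t)d_{t-1}+\eta_tn$, and stays at most $n$. Afterwards the maps agree, so $d_{s_1-1}\le r:=ne^{-\Lambda}$.

Apply Fact A.1 to the last window, with initial shift $r$, $s_t=0$ and $a_t=\min\{2r\eta_t,\ c_tz_{t-1}\}$. The shift reaches zero because $\sum_{t\ge s_1}2r\eta_t\ge r$. Thus $\mathrm{KL}\le4r^2B_1\le16\rho r^2$. Pinsker's inequality bounds the TV distance by $\sqrt{8\rho}\,r\le\beta$. ∎

### C.2 Proof of Lemma 4.2

For $0\le i\le n$, experiment $i$ draws the first $i$ inputs from $P$ and the rest from $Q$. Experiment $i^\circ$ is experiment $i$ with the contribution of input $i$ set to zero.

***Changing one input.*** Let $\varphi_a$ be the density of $\mathcal N(0,aI)$. Each query depends only on earlier messages. Given the inputs, $(y,V)$ therefore has density

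$$\varphi_{4/5}(v)\,\varphi_{1/5}\Big(y-v-\sum_j\Phi_j(x_j;y)\Big).$$

Since $\varphi_{1/5}(u-f)/\varphi_{1/5}(u)=\mathcal E(u,f)$, every event $A$ determined by $(y,V)$ satisfies

$$\Pr\nolimits_i[A]-\Pr\nolimits_{i-1}[A]=\mathbb E_{i^\circ}\big[\mathbf 1_A\,h_i(y,U)\big].\tag{4}$$

***The test.*** With $G$ an independent standard Gaussian, define

$$W_i(y,v)=\mathbb E_G\,h_i\big(y,\ v/4+\sqrt{3/20}\,G\big)^2.$$

In any of the experiments, condition on the inputs and on the total noise $Z$. This fixes $y$, and leaves

$$U=\tfrac15Z+\tfrac25\xi,\qquad V=\tfrac45Z-\tfrac25\xi,\qquad\xi\sim\mathcal N(0,I).$$

Moreover,

$$V/4+\sqrt{3/20}\,G=\tfrac15Z+\tfrac25\Big(-\tfrac14\xi+\tfrac{\sqrt{15}}4G\Big).$$

Put $f(\xi)=h_i(y,Z/5+2\xi/5)$. This is a finite sum of exponentials of linear functions, so all its moments are finite. Then $h_i(y,U)=f(\xi)$ and $W_i(y,V)=(\mathsf T_{1/4}f^2)(-\xi)$. Averaging in experiment $0$ gives

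$$\mathbb E_0W_i=M_i^2.\tag{5}$$

Keep the conditioning and suppose $f\not\equiv0$. Apply Fact A.4 to $F=f^2$ with $r=3/4$ and $r'=-3/2$, which is allowed because $1/16\le1/10$. It gives $\mathbb E\,W_i^{-3/2}\le\|f\|_{3/2}^{-3}$.

By Markov's inequality, $\Pr[W_i\le\tau]\le\tau^{3/2}\|f\|_{3/2}^{-3}$. By Hölder's inequality,

$$\mathbb E\big[\mathbf 1\{W_i\le\tau\}\,|h_i(y,U)|\big]\le\Pr[W_i\le\tau]^{1/3}\,\|f\|_{3/2}\le\sqrt\tau.\tag{6}$$

The final bound is trivial when $f\equiv0$. It therefore holds unconditionally in every experiment.

***Summing the changes.*** Let $A=\{W_i\le\tau_i\text{ for all }i\}$, and let $S$ be any event determined by the transcript. By (4)–(6),

$$\Pr\nolimits_0[S]-\Pr\nolimits_n[S]\le\Pr\nolimits_0[A^c]+\Pr\nolimits_0[S\cap A]-\Pr\nolimits_n[S\cap A]\le\sum_i\Big(\frac{M_i^2}{\tau_i}+\sqrt{\tau_i}\Big).$$

Take $\tau_i=M_i^{4/3}$, letting $\tau_i\downarrow0$ if $M_i=0$. ∎

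We record two identities for computing $M_i$. Suppose block $t$ of a vector $f(y)$ depends only on $y_{<t}$. Since $U_t$ is independent of the past, successive conditioning gives the first identity below. The second is algebraic.

$$\mathbb E\,\mathcal E(U,f(y))=1,\qquad\mathcal E(u,f)\,\mathcal E(u,f')=e^{5\langle f,f'\rangle}\,\mathcal E(u,f+f').\tag{7}$$

We may also subtract from each message any known function of the earlier messages. This change is invertible and preserves the budget.

### C.3 Proof of Theorem 4.3

Let $k$ be the largest odd integer with $2\cdot3000^k\le n\sqrt\rho$. For large $C$, we have $k\ge3$ and $k=\Theta(\log(n^2\rho))$. Also $k\le\log n\le1/\sqrt\rho$. Put

$$p=3000^k,\qquad g=\left\lceil\frac1{k\sqrt\rho}\right\rceil\le\frac2{k\sqrt\rho},\qquad\sigma=gk.$$

Then $gkp\le n$.

***The run.*** A record is either blank or a pair $(j,a)\in[p]\times\{0,1\}$. Let $r(u)=u^2-\log\cosh u$, so that $1\le r''\le2$. Define

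$$\ell(\theta;(j,a))=\frac{\sigma^2}n\sum_{j'=1}^pr(\theta_{j'}/\sigma)-\big(a-\tfrac12\big)\theta_j,$$

and omit the last term for a blank record. The assumptions of Section 2 hold with $\kappa=2$. Use the constant temperature $\sigma^2\ge1/\rho$. By (2), the run is $\rho$-certified for every constant step size $\eta\le1/2$ and every $T$.

***Two random datasets.*** Given $\omega^1,\dots,\omega^p\in\{0,1\}^k$, place $g$ copies of each record $(j,\omega^j_i)$ in fixed positions, and fill the rest with blanks. Draw the strings independently, either all from the uniform law $P$ on even-weight strings or all from the uniform law $Q$ on odd-weight strings. Thus

$$(P-Q)(\omega)=2^{1-k}(-1)^{|\omega|}.$$

These are moment-matching priors in the style of [22].

***The run distinguishes them.*** The coordinate $u=\theta_j/\sigma$ evolves by

$$u\leftarrow u-\eta(r'(u)-v)+\sqrt{2\eta}\,Z,\qquad v=|\omega^j|/k-\tfrac12.$$

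The law proportional to $e^{vu-r(u)}$ is a mixture of $\mathcal N((v\pm1)/2,\ 1/2)$ with weights proportional to $e^{\pm v/2}$. For $|v|\le1/2$, its second moment is below $1.1$. Its mean is

$$\mu(v)=\frac v2+\frac12\tanh\frac v2=\frac v2+\sum_{l=1,3,5,\dots}\left(\frac1{v-\mathrm i\pi l}+\frac1{v+\mathrm i\pi l}\right).$$

Let $v_N=N/k-1/2$ for $0\le N\le k$. In terms of the divided difference,

$$|\mathbb E_P\mu-\mathbb E_Q\mu|=2^{1-k}\Big|\sum_N(-1)^N\binom kN\mu(v_N)\Big|=2^{1-k}\,\frac{k!}{k^k}\,\big|\mu[v_0,\dots,v_k]\big|.$$

The linear term of $\mu$ contributes zero. The divided difference of $1/(v-z)$ is $(-1)^k/\prod_N(v_N-z)$. Since $k$ is odd, the nodes come in pairs $\pm v_N$. For $z=\pm\mathrm i\pi l$, this gives

$$\prod_N(v_N-z)=(-1)^{(k+1)/2}\prod_{v_N>0}(\pi^2l^2+v_N^2).$$

All poles therefore contribute with the same sign. Keeping only $l=1$ gives $|\mu[v_0,\dots,v_k]|\ge2\cdot3.2^{-(k+1)}$. As $k!\ge(k/e)^k$, the two means differ by at least $18^{-k}$.

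By Fact A.5, choose $\eta$ and $T$ so that the actual last iterate has mean gap at least $18^{-k}/2$ and second moment at most $2$ in each rescaled coordinate. Under either prior, these coordinates are independent and identically distributed. By Chebyshev's inequality, thresholding their average at the midpoint errs with probability at most $32\cdot324^k/p\le0.1$.

The two output laws are thus at TV distance at least $0.8$. A protocol that reproduces the run within $0.1$ must have transcript laws at distance at least $0.6$, for some fixed value of its coins.

***The protocol needs a large budget.*** Let its budget be $B$, and regard each string $\omega^j$ as one input. After subtracting data-independent terms, that input contributes

$$\Phi_j(\omega;y)=\sum_{i=1}^k\omega_if_{ji}(y),\qquad\|f_{ji}(y)\|\le g\sqrt{2B}.$$

The Gram matrix $\Gamma_j(y)$ of these $k$ vectors has trace at most $\lambda:=2kg^2B$. Hence $\Gamma_j(y)\preceq\lambda I$.

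Append a round in which input $j$ contributes $(\lambda I-\Gamma_j(y))^{1/2}\omega^j$. This cannot decrease the TV distance. It also ensures that $\langle\Phi_j(\omega;y),\Phi_j(\omega';y)\rangle=\lambda\langle\omega,\omega'\rangle$ for every transcript. By (7),

$$M_j^2=4^{1-k}\sum_{\omega,\omega'}(-1)^{|\omega|+|\omega'|}e^{5\lambda\langle\omega,\omega'\rangle}=4^{1-k}(e^{5\lambda}-1)^k.$$

Lemma 4.2 now gives $0.6\le2\cdot3000^k(e^{5\lambda}-1)^{k/3}$. As $k\ge3$, this implies $e^{5\lambda}-1\ge0.3\cdot3000^{-3}$. So $\lambda$ is at least an absolute constant, and

$$B=\frac\lambda{2kg^2}\ge\frac{\lambda k\rho}8=\Omega\big(\rho\log(n^2\rho)\big).\qquad∎$$

## D Proof of Theorem 5.1

***Part (a).*** Let $\mathcal G_s$ consist of the datasets in which every record has $\chi_s=1$ and, for each $s'\ne s$, at least $n/4$ records have $\chi_{s'}=-1$. Different classes are at distance at least $n/4$.

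By Hoeffding's inequality, a sample from $P_s^n$ lies in $\mathcal G_s$ except with probability $2^de^{-n/8}$. For a suitable $n=O(d/\rho)$, this is at most $0.05$, and Lemma 3.1 applies with $\beta=0.05$.

***Part (b).*** Let $s$ be uniform and $D\sim P_s^n$. Write $\|\cdot\|_*$ for the root mean square norm over $s$, $D$ and the noise. Define

$$\bar L=n\,\mathbb E_Q\ell,\qquad g=\nabla L_D-\nabla\bar L,\qquad S^2=n+n^22^{-d}.$$

For fixed $\theta$ and $s$, the variance of $g(\theta)$ is at most $n$. Its mean is $n\,\mathbb E_Q[\chi_s(x)(\nabla\ell(\theta;x)-\nabla\ell(\theta;x_0))]$ for any fixed $x_0$. The $\chi_s$ are orthonormal under $Q$, so Bessel's inequality gives $\|g(\theta)\|_*\le S$.

Let $\bar\theta_t$ be the run on $\bar L$ with the same noise. It is independent of $(s,D)$. Contraction gives

$$\|\theta_t-\bar\theta_t\|_*\le(1-\eta_t)\|\theta_{t-1}-\bar\theta_{t-1}\|_*+\eta_tS,$$

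so $\|\theta_t-\bar\theta_t\|_*\le S$. The function $L_D-\bar L$ is a difference of two convex $(\kappa-1)$-smooth functions, so $g$ is $(\kappa-1)$-Lipschitz. Hence $\|g(\theta_t)\|_*\le\kappa S$.

We now use the interpolating process of [8]. Let $G_t$ and $\bar G_t$ be the gradient maps of $L_D$ and $\bar L$. With $b_t,z_t$ from (1), put $\lambda_t=\eta_tb_t/(z_t+\eta_tb_t)$. Starting from $\tilde\theta_0=\theta_0$, define

$$e_t=G_t(\theta_{t-1})-\bar G_t(\tilde\theta_{t-1}),\qquad\tilde\theta_t=\bar G_t(\tilde\theta_{t-1})+\lambda_te_t+\sqrt{2\eta_t}\,\sigma_tZ_t.$$

Then $\theta_t-\tilde\theta_t=(1-\lambda_t)e_t$. By induction,

$$\|e_t\|_*\le\kappa S\big((1-\eta_t)z_{t-1}+\eta_t\big)=\kappa S(z_t+\eta_tb_t),\qquad\|\theta_t-\tilde\theta_t\|_*\le\kappa Sz_t.$$

In particular, $\tilde\theta_T=\theta_T$.

Given $D$, the process $\tilde\theta$ is the run on $\bar L$ with the adapted drifts $\lambda_te_t$ added to its noise. The chain rule and data processing give

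$$I(s;\theta_T)\le\mathbb E_D\,\mathrm{KL}\big(\mathrm{Law}(\theta_T\mid D)\,\big\|\,\mathrm{Law}(\bar\theta_T)\big)\le\sum_t\frac{\|\lambda_te_t\|_*^2}{4\eta_t\sigma_t^2}\le\kappa^2S^2\rho.$$

Fano's inequality requires $I(s;\theta_T)\ge(0.9d-1)\log2$. If $n\le2^d$, then $S^2\le2n$ and the claim follows. If $n>2^d$, it follows from $\rho\ge2^{-d/5}$.

***Part (c).*** Fix the public coins. Subtract the contributions of a fixed record $x_0$, so that $\|\Phi_i(x;y)\|^2\le2B$. By (7),

$$\mathbb E\,\mathcal E(U,\Phi_i(x;y))^2\le e^{10B}.$$

For $P=P_s$, the quantity $h_i(y,U)$ is the coefficient of $\chi_s$ in the function $x\mapsto\mathcal E(U,\Phi_i(x;y))$. The experiment under $Q^n$ does not depend on $s$. By Bessel's inequality, the average of $M_i^2$ over $s$ is therefore at most $2^{-d}e^{10B}$.

Lemma 4.2 and Jensen's inequality bound the average TV distance between the transcripts under $P_s^n$ and $Q^n$ by $2n(2^{-d}e^{10B})^{1/3}$. The same bound holds after averaging over the coins.

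Under $Q^n$, the output equals an independent uniform $s$ with probability at most $2^{-d}$. The average TV distance is thus at least $0.8-2^{-d}\ge1/2$. Rearranging gives $e^{10B}\ge2^d/(4n)^3$.

***Part (d).*** Theorem 4.1 with $\beta=0.1$ gives a protocol that succeeds with probability at least $0.8$. Since $\rho\le1$, its budget is at most $12+8\log(1+29n)$. By part (c),

$$d\log2\le3\log(4n)+120+80\log(1+29n),$$

so $n=2^{\Omega(d)}$. ∎
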